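# Learning Coefficients of Low-Rank Adaptation in the Degenerate Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) is a singular statistical model, so its Bayesian complexity is measured by a real log canonical threshold (RLCT). For linearized LoRA, Ferry, Monod and Yano split the local threshold into half the Fisher rank and the threshold of a residual singularity. They leave this residual undetermined for a general forward–backward covariance. We bound it from both sides using the G-stable rank of an explicit space of bilinear forms. This determines the local and global RLCT within a factor of three for every covariance, LoRA rank and true update. The factor is two for the zero update, and the result is exact once the LoRA rank reaches a sum of two spectral norms. For almost every choice of $N$ features, we prove that the RLCT equals the smaller of $N/2$ and the reduced-rank regression value, for any number of adapted layers and tokens. We also determine its multiplicity, except at one critical $N$ where two values remain. Finally, we show that every polynomial singularity occurs as a residual, already in rank one.

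**Keywords:** Low-rank adaptation; singular learning theory; real log canonical threshold; G-stable rank; bilinear equations.

## 1 Introduction

Low-rank adaptation (Hu et al., 2021) fine-tunes a frozen $m\times d$ weight matrix by adding a product
$$BA,\qquad B\in\mathbb R^{m\times r},\quad A\in\mathbb R^{r\times d}.$$
The factors cannot be recovered from their product, so a parameter count does not give the complexity of this model. Singular learning theory (Watanabe, 2009) uses the real log canonical threshold $\lambda$ instead. It is the coefficient of $\log n$ in the free energy and of $1/n$ in the Bayes generalization error.

Ferry, Monod and Yano (2026), cited below as [FMY], initiated the study of this threshold for LoRA. After linearization, the data see an update only through its projection onto a space of matrices $V$, the image of the forward–backward (FB) covariance. Their local theorem writes the threshold at a parameter $X$ as
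$$\lambda_X=\frac s2+\lambda_\chi,$$
where $s$ is the Fisher rank and $\chi$ is a residual singularity. Their global theorem reduces the threshold of the model to a minimum of these values over a linear section of a determinantal variety.

Both theorems are reductions: outside special cases, they evaluate neither $\lambda_\chi$ nor the minimum. The accompanying bounds can be arbitrarily far apart. For example, at the zero parameter with zero true update, they place $\lambda_X$ between $0$ and the reduced-rank regression value, whatever $V$ is. The aim of this paper is to evaluate these thresholds up to an absolute constant for all $V$, and exactly for generic features.

**Contributions.** Our main tool is a two-sided volume estimate for bilinear maps in terms of Derksen's G-stable rank $\theta$. It gives the first two results below.

1. For every $V$ and every true parameter $X$, we construct a space $H_X$ of bilinear forms such that
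$$\theta_{1/2}(H_X)\le 2\lambda_\chi\le 2s+2\theta_{1/2}(H_X).$$
Hence $s+\theta_{1/2}(H_X)$ determines $2\lambda_X$ within a factor of three (Theorem 4.1.2).
2. The same factor holds globally, and it improves to a sharp factor of two for the zero update (Theorem 5.1.1). Above an explicit LoRA rank, the RLCT is $\frac12\dim V$ with multiplicity one for every true update (Corollary 5.2.1).
3. For almost every choice of $N$ features, the global threshold is attained at the true update and equals $\frac12\min\{N,c\}$, where $c/2$ is the reduced-rank regression value (Theorem 6.2.1). The theorem covers several layers adapted at once, a setting left open in [FMY].
4. Every polynomial singularity is a residual of rank-one LoRA (Proposition 4.2.1). An exact formula for all $V$ would therefore evaluate the RLCT of every polynomial ideal.

**Structure of the Paper.** Related work concludes this introduction. Section 2 fixes the model and recalls the facts we use. Section 3 proves the volume estimate, which Sections 4 and 5 apply to local and global thresholds. Section 6 treats generic features, and Section 7 lists what remains open.

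**Related Work.** Our arguments draw on singular learning theory, tensor ranks and projection theorems.

**RLCT of Low-Rank Models.** Aoyagi and Watanabe (2005) computed the RLCT of reduced-rank regression. Treisman (2026) gave new proofs and computed the local threshold at every true parameter. Both concern a nondegenerate covariance. The formula extends to LoRA when $V^\perp$ contains no nonzero matrix of small rank [FMY, Proposition 3.3.1]. We make no such assumption.

**Tensor Ranks and Thresholds.** The G-stable rank is due to Derksen (2022). Jiang (2022) bounded complex log canonical thresholds above by a G-stable rank, and our upper bound is a real counterpart of this idea. Cohen and Moshkovitz (2021) and Adiprasito, Kazhdan and Ziegler (2021) compared slice rank with the codimension of a bilinear zero set. Together with the degree bound of de Fernex, Ein and Mustață (2003), this gives a factor of four in the case $r=1$ with zero update. Our lower bound takes a different route, which gives the factor two, controls the multiplicity, and is uniform in the true update. Fourier methods were recently used for thresholds of Gram maps by Xie (2026).

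**Generic Measurements.** The averaging in Section 6 follows the potential-theoretic method for random projections, as in Hunt and Kaloshin (1997). Small-ball estimates for rank-one measurements appear in Riegler, Stotz and Bölcskei (2015). Such estimates carry a logarithmic factor, which we must remove to obtain multiplicities.

## 2 Preliminaries on Thresholds and LoRA

We first describe thresholds through volumes, which is the form used in our proofs. We then recall the model and the results of [FMY]. Matrices carry the Frobenius inner product and norm. Implied constants may depend on the model, but not on small parameters such as $\varepsilon$.

### 2.1 Thresholds and Volumes

Let $F\not\equiv0$ be a real-analytic map with a zero in a closed ball $\Omega$. The RLCT of $\|F\|^2$ on $\Omega$ is the pair $(\lambda,\mathfrak m)$ with
$$\operatorname{vol}\{w\in\Omega:\|F(w)\|\le\varepsilon\}\asymp\varepsilon^{2\lambda}\log^{\mathfrak m-1}(1/\varepsilon)\qquad(\varepsilon\to0).\tag{1}$$
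Small balls around a zero $X$ give the local threshold $\operatorname{rlct}_X=(\lambda_X,\mathfrak m_X)$. We write $(\lambda,\mathfrak m)<(\lambda',\mathfrak m')$ if $\lambda<\lambda'$, or if $\lambda=\lambda'$ and $\mathfrak m>\mathfrak m'$. Thus larger volumes mean smaller thresholds.

The following properties are standard (Watanabe, 2009; Lin, 2017).

- **(T1)** The local threshold is invariant under analytic coordinate changes and depends only on the ideal generated by the components of $F$.
- **(T2)** For maps in disjoint variables, the values of $\lambda$ add, and so do the values of $\mathfrak m-1$. A submersion onto $\mathbb R^k$ has threshold $(k/2,1)$.
- **(T3)** The threshold at $X$ is at most the threshold at every sufficiently close zero.

A polynomial map has only finitely many local thresholds, by resolution of singularities. Their minimum is the *global threshold*. It is the RLCT on any compact semianalytic domain with a minimizing point in its interior, in particular on all large balls.

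For a polynomial map, let $\operatorname{lct}_X(F)$ be the supremum of the $t$ such that $\|F\|^{-2t}$ is integrable near $X$ in $\mathbb C^n$. Equivalently, it is the number $\lambda$ of the complexified map, viewed as a real map on $\mathbb R^{2n}$. We use two facts about it.

- **(T4)** At a real zero, $2\lambda_X\ge\operatorname{lct}_X(F)$ (Saito, 2007; see also Treisman, 2026, §2.2).
- **(T5)** If $G_t$ is a polynomial family of maps vanishing at $0$, with $G_0\not\equiv0$, then $\operatorname{lct}_0(G_0)\le\liminf_{t\to0}\operatorname{lct}_0(G_t)$ (Demailly and Kollár, 2001).

Our upper bounds on volumes come from Esseen's inequality.

**Lemma 2.1.1** (Tao and Vu, 2006, Lemma 7.17)**.** *For a random vector $Z$ in $\mathbb R^k$, all $y\in\mathbb R^k$ and all $\varepsilon>0$,*
$$\mathbb P(\|Z-y\|\le\varepsilon)\le C_k\,\varepsilon^k\int_{\|\xi\|\le1/\varepsilon}\bigl|\mathbb E e^{i\langle\xi,Z\rangle}\bigr|\,d\xi.$$

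### 2.2 The Linearized LoRA Model

We work in the model of [FMY]. The response to an input $x$ is $\langle\Phi(x),BA\rangle$ plus standard Gaussian noise. The FB feature $\Phi(x)=g(x)h(x)^\top$ is the product of the backpropagated sensitivity and the input activation, and has finite second moment. The data come from an update $Y_0$ of rank $\rho\le r$.

The *active subspace* $V\subseteq\mathbb R^{m\times d}$ is the span of the support of the distribution of $\Phi$. Let $k=\dim V\ge1$, and let $\Pi$ be the orthogonal projection onto $V$. The Kullback–Leibler divergence is comparable to $\|F\|^2$, where
$$F(A,B)=\Pi(BA-Y_0)$$
[FMY, Lemma 3.2.1]. The set of true parameters is $W_\Pi=F^{-1}(0)$. It contains the *gauge fiber* $W_0=\{BA=Y_0\}$.

A parameter is an *equal-rank point* if $A$, $B$ and $BA$ have the same rank. The gauge action $(A,B)\mapsto(gA,Bg^{-1})$ of $\mathrm{GL}_r$ preserves $F$. The closure of any gauge orbit contains all equal-rank points with the same product [FMY, Lemmas 5.1.1 and 5.1.3]. By (T3), the global threshold is therefore attained at an equal-rank point.

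For $V=\mathbb R^{m\times d}$, the threshold is $(c/2,\mu)$, where
$$c=c(m,d,r,\rho)=\rho(m+d-\rho)+\min_{0\le j\le\min\{d,r\}-\rho}\bigl[j(m-\rho)+(d-\rho-j)(r-\rho-j)\bigr]\tag{2}$$
and $\mu\in\{1,2\}$ is the number of minimizing integers $j$ (Aoyagi and Watanabe, 2005).

For general $V$ and $X\in W_\Pi$, let $s=\operatorname{rank}dF_X$, which is the rank of the Fisher information. In suitable local coordinates, the ideal of $F$ is generated by $s$ coordinates and a map $\chi$ of the others, with $d\chi_0=0$. At an equal-rank point of rank $\rho'$, Theorem 4.2.1 and Proposition 4.2.10 of [FMY] give
$$\lambda_X=\frac s2+\lambda_\chi,\qquad \frac s2\le\lambda_X\le\frac{c(m,d,r,\rho')}2-\frac{\rho'(m+d-\rho')-s}4.\tag{3}$$
The identity in (3) holds at every $X\in W_\Pi$.

Unless stated otherwise, we do not assume that $V$ is spanned by rank-one matrices. Sections 3–5 therefore cover features summed over tokens. They also cover several layers with a common LoRA rank, by stacking the factors and using block-diagonal features.

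## 3 G-Stable Rank and Bilinear Geometry

In this section we estimate how often $\Pi(BA)$ is small. One way to make it small is to shrink some rows of $B$ and some columns of $A$, and then to impose the remaining equations directly. The G-stable rank is the cost of the best such strategy. We show that this cost determines the volume exponent within a factor of two.

### 3.1 The G-Stable Rank of a Matrix Space

**Definition 3.1.1.** Choose bases $(u_i)$ of $\mathbb R^m$, $(v_j)$ of $\mathbb R^d$ and $(\Phi_l)$ of $V$. Nonnegative weights $(p_i),(q_j),(z_l)$ are *admissible* if
$$p_i+q_j+z_l\ge1\quad\text{whenever}\quad u_i^\top\Phi_lv_j\ne0.$$
For $a,b>0$, set
$$\theta_{a,b}(V)=\min\Bigl\{a\sum_ip_i+b\sum_jq_j+\sum_lz_l\Bigr\},$$
where the minimum runs over all bases and admissible weights. We write $\theta_a=\theta_{a,a}$.

Only finitely many linear programs occur, so the minimum exists. The function $\theta_{a,b}$ is nondecreasing in $a$ and $b$, and the definition gives
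$$\theta_{a,b}(V)\le k,\qquad\theta_{2a}(V)\le2\theta_a(V).$$
By Derksen (2022, Theorem 2.4), $\theta_{a,b}(V)$ is the G-stable rank with weights $(a,b,1)$ of the tensor $(\Phi_1,\dots,\Phi_k)$. We need three of its properties.

**Proposition 3.1.2** (Derksen, 2022, Theorem 2.5, Proposition 3.8 and Theorem 5.2)**.**

1. *The value $\theta_{a,b}(V)$ is unchanged if $V$ is complexified and complex bases are allowed.*
2. *It is additive under block-diagonal direct sums of matrix spaces.*
3. *For an orthonormal basis $(\Phi_l)$ of $V$, put*
$$\alpha=\Bigl\|\sum_l\Phi_l\Phi_l^\top\Bigr\|_{\rm op},\qquad\beta=\Bigl\|\sum_l\Phi_l^\top\Phi_l\Bigr\|_{\rm op}.$$
*Then $\theta_{a,b}(V)\ge k\min\{a/\alpha,\ b/\beta,\ 1\}$.*

### 3.2 A Two-Sided Volume Estimate

We bound the characteristic function of $\Pi(BA)$ by the Jacobian of a rational map whose image has bounded volume. Let $0<\varepsilon<1$, and let $P,Q$ be symmetric matrices of sizes $m,d$ with eigenvalues in $(0,1]$. Write $J_\varepsilon(P,Q)$ for the square root of the determinant of the quadratic form
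$$\eta\mapsto\varepsilon^2\|\eta\|^2+\|P\eta Q\|^2\qquad\text{on }V.$$
The compactness step in the next proof is modeled on the finiteness argument for Brascamp–Lieb constants of Bennett et al. (2008).

**Lemma 3.2.1.** *Uniformly in $P$, $Q$ and $\varepsilon$,*
$$J_\varepsilon(P,Q)\gtrsim\varepsilon^{k-\theta_{a,b}(V)}(\det P)^a(\det Q)^b.$$

*Proof.* Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $P$ and $Q$, with eigenvalues $\varepsilon^{p_i}$ and $\varepsilon^{q_j}$. For $I\subseteq[m]\times[d]$, let $G_I(u,v)$ be the Gram determinant of the vectors $\Pi(u_iv_j^\top)$, $(i,j)\in I$, with $G_\emptyset=1$. The Cauchy–Binet formula gives
$$J_\varepsilon(P,Q)^2=\sum_IG_I(u,v)\,\varepsilon^{2k-2\sum_{(i,j)\in I}(1-p_i-q_j)}.\tag{4}$$

Each pair of orthonormal bases $(u^0,v^0)$ has a neighborhood on which every $G_I$ with $G_I(u^0,v^0)\ne0$ is bounded below by a positive constant. Finitely many such neighborhoods cover $O(m)\times O(d)$. Fix one that contains $(u,v)$, and put
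$$E_t=\operatorname{span}\{u_i^0(v_j^0)^\top:p_i+q_j\le t\}.$$

Go through the pairs with $p_i+q_j\le1$ in increasing order of $p_i+q_j$. Keep a pair if $\Pi(u_i^0(v_j^0)^\top)$ is independent of the vectors already kept. The resulting set $I$ has $G_I(u^0,v^0)\ne0$. For $0\le t\le1$, exactly $\dim\Pi E_t$ of its elements satisfy $p_i+q_j\le t$. Hence
$$\sum_{(i,j)\in I}(1-p_i-q_j)=\int_0^1\dim\Pi E_t\,dt.$$

Next choose a basis $(\Phi_l)$ of $V$ that contains a basis of each member of the chain $V\cap E_t^\perp$. Let $w_l$ be the least value of $p_i+q_j$ with $(u_i^0)^\top\Phi_lv_j^0\ne0$. Then $\dim\Pi E_t=\#\{l:w_l\le t\}$. The weights $p$, $q$ and $z_l=\max\{1-w_l,0\}$ are admissible, so
$$\int_0^1\dim\Pi E_t\,dt=\sum_lz_l\ge\theta_{a,b}(V)-a\sum_ip_i-b\sum_jq_j.$$
Keeping only the term of (4) indexed by $I$ proves the claim. ∎

For $\xi\in V$, put $P_\xi=(I+\xi\xi^\top)^{-1/2}$ and $Q_\xi=(I+\xi^\top\xi)^{-1/2}$.

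**Lemma 3.2.2.** *The integral of $J_\varepsilon(P_\xi,Q_\xi)$ over $\{\xi\in V:\|\xi\|\le1/\varepsilon\}$ is bounded uniformly in $\varepsilon$.*

*Proof.* Define
$$\hat\xi=\begin{pmatrix}0&\xi\\-\xi^\top&0\end{pmatrix},\qquad R(\xi)=(I+\hat\xi)^{-1},\qquad D=\operatorname{diag}(P_\xi,Q_\xi).$$
Since $\hat\xi$ is skew-symmetric, $R$ is defined everywhere and $R^\top R=RR^\top=D^2$. In particular, $\|R\|_{\rm op}\le1$. The derivative of $R$ in the direction $\eta$ is $-R\hat\eta R$, and
$$\|R\hat\eta R\|^2=\|D\hat\eta D\|^2=2\|P_\xi\eta Q_\xi\|^2.$$
Thus $\Gamma_\varepsilon(\xi)=(\varepsilon\xi,R(\xi))$ is an injective immersion of $V$ with Jacobian at least $J_\varepsilon(P_\xi,Q_\xi)$. By the area formula, the integral is at most the $k$-dimensional volume of $\Gamma_\varepsilon(\{\|\xi\|\le1/\varepsilon\})$.

These images form a semialgebraic family of $k$-dimensional sets inside one fixed ball. Such a family has uniformly bounded $k$-dimensional volume (Yomdin and Comte, 2004, Chapter 5). Indeed, the volume is at most the sum of the volumes of the projections to coordinate $k$-planes, counted with multiplicity. Almost all fibers of these projections are finite, and finite fibers in a semialgebraic family have bounded cardinality. ∎

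**Theorem 3.2.3.** *Let $V$ be any space of real $m\times d$ matrices, and let $\Omega$ be a ball in $\mathbb R^{r\times d}\times\mathbb R^{m\times r}$.*

1. *If $a+b=r$, then uniformly in $y\in V$,*
$$\operatorname{vol}\{(A,B)\in\Omega:\|\Pi(BA)-y\|\le\varepsilon\}\lesssim\varepsilon^{\theta_{a,b}(V)}.$$
2. *If $\Omega$ is centered at the origin, then*
$$\operatorname{vol}\{(A,B)\in\Omega:\|\Pi(BA)\|\le\varepsilon\}\gtrsim\varepsilon^{\theta_r(V)}.$$

*Proof.* Both statements are trivial for $V=0$, so assume $k\ge1$.

(1) On $\Omega$, Lebesgue measure is bounded by a multiple of the standard Gaussian measure. For Gaussian $A$ and $B$, integrating first over $B$ gives
$$\mathbb Ee^{i\langle\xi,BA\rangle}=\mathbb Ee^{-\|\xi A^\top\|^2/2}=\det(I+\xi^\top\xi)^{-r/2}=(\det P_\xi)^a(\det Q_\xi)^b.$$
By Lemmas 2.1.1 and 3.2.1, the volume is at most a constant times
$$\varepsilon^k\int_{\|\xi\|\le1/\varepsilon}(\det P_\xi)^a(\det Q_\xi)^b\,d\xi\ \lesssim\ \varepsilon^{\theta_{a,b}(V)}\int_{\|\xi\|\le1/\varepsilon}J_\varepsilon(P_\xi,Q_\xi)\,d\xi.$$
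Lemma 3.2.2 bounds the last integral.

(2) Take bases and weights attaining $\theta_r(V)$. Write $B=\sum_iu_ix_i^\top$ and $A=\sum_jy_jv_j^\top$ with $x_i,y_j\in\mathbb R^r$. For a small fixed $\gamma>0$, consider the symmetric convex sets
$$\mathcal B=\{B:\|x_i\|\le\gamma\varepsilon^{p_i}\text{ for all }i\},\qquad\mathcal A=\{A:\|y_j\|\le\gamma\varepsilon^{q_j}\text{ for all }j\}.$$
Their product lies in $\Omega$ and has volume comparable to $\varepsilon^{r\sum p_i+r\sum q_j}$. On this product, admissibility gives $|\langle\Phi_l,BA\rangle|\lesssim\varepsilon^{1-z_l}$.

Fix $A\in\mathcal A$. Cut $\frac12\mathcal B$ into $O(\varepsilon^{-\sum z_l})$ pieces on which each $\langle\Phi_l,BA\rangle$ varies by at most $\varepsilon$. Take a piece of largest volume and subtract one of its points from it. The translate lies in $\mathcal B$, and linearity in $B$ gives $\|\Pi(BA)\|\lesssim\varepsilon$ on it. Its volume is at least a constant times $\varepsilon^{\sum z_l}\operatorname{vol}\mathcal B$. Integrating over $A$ and rescaling $\varepsilon$ by a constant proves the claim. ∎

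## 4 Local Geometry of the Residual

We now turn to the term $\lambda_\chi$ in (3). The residual need not be bilinear, so Theorem 3.2.3 does not apply to it directly. We isolate a bilinear part that controls its threshold up to an error proportional to $s$. We then show that the residual itself can be any polynomial singularity.

### 4.1 Two-Sided Bounds for the Local RLCT

Fix $X=(A,B)\in W_\Pi$. We have the exact expansion
$$F(A+\delta_A,B+\delta_B)=\Pi(B\delta_A)+\Pi(\delta_BA)+\Pi(\delta_B\delta_A).\tag{5}$$
The orthogonal complement of $\operatorname{im}dF_X$ in $V$ is
$$V_X=\{\xi\in V:B^\top\xi=0,\ \xi A^\top=0\}.$$
It has codimension $s$ in $V$. The subspaces
$$N_A=\{\delta_A:\Pi(B\delta_A)=0\},\qquad N_B=\{\delta_B:\Pi(\delta_BA)=0\}$$
each have codimension at most $s$.

**Definition 4.1.1.** The *bilinear residual* $H_X$ is the space of bilinear forms
$$N_B\times N_A\to\mathbb R,\qquad(\delta_B,\delta_A)\mapsto\langle\xi,\delta_B\delta_A\rangle,\qquad\xi\in V_X.$$
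We regard it as a matrix space by choosing bases of $N_B$ and $N_A$, and set
$$\Lambda_X=s+\theta_{1/2}(H_X).$$

The space $H_X$ is obtained from $V$ and $X$ by linear algebra alone.

**Theorem 4.1.2.** *For every active subspace, every true update and every $X\in W_\Pi$,*
$$\theta_{1/2}(H_X)\le2\lambda_\chi\le2s+\theta_1(H_X).$$
*In particular, $\Lambda_X\le2\lambda_X\le3\Lambda_X$.*

*Proof.* We start with the upper bound. Let $H^+$ be defined like $H_X$, but with $\xi$ ranging over all of $V$. An optimal basis of $H_X$ extends to a basis of $H^+$ by at most $s$ forms. Giving these forms weight $1$ shows that
$$\theta_1(H^+)\le s+\theta_1(H_X).$$

Write $\delta_A=a+a'$ with $a\in N_A$ and $a'\perp N_A$, and write $\delta_B=b+b'$ in the same way. The conditions $\|a'\|,\|b'\|\le\varepsilon$ leave a volume $\gtrsim\varepsilon^{2s}$ in the variables $(a',b')$. Under these conditions, (5) gives $F=\Pi(ba)+O(\varepsilon)$. The components of $\Pi(ba)$ span $H^+$, so we can apply Theorem 3.2.3(2) to $H^+$ with inner dimension $1$. In every neighborhood of $X$, this gives
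$$\operatorname{vol}\{\|F\|\le\varepsilon\}\gtrsim\varepsilon^{2s+\theta_1(H^+)}.$$
Hence $2\lambda_X\le3s+\theta_1(H_X)$, which is the upper bound by (3).

For the lower bound we may assume $H_X\ne0$. Decompose the parameter space as $U\oplus(N_A\times N_B)\oplus U'$, where the last two summands add up to $\ker dF_X$. Denote the three components of a vector by $x,y,z$. Write $F=(F_1,F_2)$ according to $V=\operatorname{im}dF_X\oplus V_X$, and define
$$G_t(x,y,z)=\bigl(t^{-3}F_1,\ t^{-4}F_2\bigr)(X+t^3x+t^2y+t^3z).$$
By (5), this is polynomial in $t$, and
$$G_0(x,y,z)=(dF_X(x),\,h(y)),$$
where the components of $h$ span $H_X$. For $t\ne0$, the map $G_t$ differs from $F$ by invertible affine changes of source and target. Thus (T4) and (T5) give
$$2\lambda_X\ge\operatorname{lct}_X(F)\ge\operatorname{lct}_0(G_0)=s+\operatorname{lct}_0(h).$$
The last equality is (T2), applied to the underlying real maps.

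Let $\widetilde H$ be the space spanned by the real and imaginary parts of the complexified forms of $H_X$. It consists of real bilinear forms on $(N_B\otimes\mathbb C)\times(N_A\otimes\mathbb C)$. Theorem 3.2.3(1), with inner dimension $1$, gives
$$\operatorname{lct}_0(h)\ge\tfrac12\theta_{1/2}(\widetilde H).$$
The complexification of $\widetilde H$ is spanned by the forms $\varphi(b,a)$ and $\varphi(\bar b,\bar a)$ with $\varphi\in H_X$. It is therefore a block-diagonal sum of two copies of $H_X\otimes\mathbb C$. Proposition 3.1.2 gives $\theta_{1/2}(\widetilde H)=2\theta_{1/2}(H_X)$, so $2\lambda_X\ge\Lambda_X$.

The last assertion follows from $\theta_1\le2\theta_{1/2}$. ∎

The upper bound in (3) remains valid and may be the smaller of the two. Unlike (3), Theorem 4.1.2 gives bounds whose ratio is at most an absolute constant.

### 4.2 Universality of the Residual

Theorem 4.1.2 is an estimate, and one may ask for an exact formula valid for all $V$. The next result shows that this problem contains the RLCT problem for arbitrary polynomials. The idea of building squares from inversions comes from Abrahamsen, Adamaszek and Miltzow (2018).

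**Proposition 4.2.1.** *Let $f:\mathbb R^n\to\mathbb R^e$ be a polynomial map with $f(0)=0$ and $df_0=0$. There is a LoRA model with $r=\rho=1$ and finitely many rank-one features whose residual at the true update is $f$, up to an unused variable and zero components.*

*Proof.* Since $4xy=(x+y)^2-(x-y)^2$, we can evaluate $f$ by steps
$$x_{n+j}=\ell_j(x_1,\dots,x_{n+j-1})^2\quad(1\le j\le J),\qquad f_i=\ell_i'(x),$$
with linear forms $\ell_j$ and $\ell_i'$. Introduce further variables $y=(y_j^+,y_j^-)_{j\le J}$, and let $Y_0=E_{11}$. Near the true parameter, write
$$B=b_0(1,x)^\top,\qquad A=a_0(1,y),\qquad t=a_0b_0-1.$$

The feature $E_{11}$ gives the generator $t$. Modulo $t$, rank-one features give any generator of the form $(1+\ell(x))(1+\tilde\ell(y))-1$ or $\ell(x)$, with $\ell$ and $\tilde\ell$ linear. Choose features that give the $\ell_i'(x)$ and, for each $j$, the three generators
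$$(1\pm\ell_j)(1+y_j^\pm)-1,\qquad(1-x_{n+j})\Bigl(1+\frac{y_j^++y_j^-}2\Bigr)-1.$$
Modulo the first two, the third equals $(\ell_j^2-x_{n+j})/(1-\ell_j^2)$. The local ideal is therefore generated by the $\ell_i'(x)$ together with
$$t,\qquad1+y_j^\pm-(1\pm\ell_j)^{-1},\qquad x_{n+j}-\ell_j^2.$$
These last $3J+1$ functions, together with $b_0,x_1,\dots,x_n$, are local coordinates. Modulo them, $\ell_i'(x)=f_i(x_1,\dots,x_n)$. ∎

Taking $f(x)=x^3$ gives $H_X=0$ and $\lambda_\chi=\frac16$. So the upper bound in Theorem 4.1.2 needs a term besides $\theta_1(H_X)$.

## 5 Global Geometry for Arbitrary Active Subspaces

Theorem 4.1.2 holds at all true parameters, so it passes to the global threshold. Theorem 3.2.3 gives more, because its first part bounds all fibers at once. For large enough $r$ that bound is attained, and no comparison of rank strata is needed.

### 5.1 Bounds for the Global RLCT

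**Theorem 5.1.1.** *Let $(\lambda,\mathfrak m)$ be the global threshold, and let $\Lambda$ be the minimum of $\Lambda_X$ over the equal-rank points of $W_\Pi$.*

- *(a) We have $\Lambda\le2\lambda\le3\Lambda$.*
- *(b) If $a+b=r$, then $(\lambda,\mathfrak m)\ge(\frac12\theta_{a,b}(V),1)$ for every true update.*
- *(c) If $Y_0=0$, then $\theta_{r/2}(V)\le2\lambda\le\theta_r(V)\le2\theta_{r/2}(V)$.*
- *(d) If $\theta_{a,b}(V)=k$ for some $a+b=r$, then $(\lambda,\mathfrak m)=(k/2,1)$ for every true update.*

*Proof.* Part (a) follows from Theorem 4.1.2, since the global threshold is attained at an equal-rank point. Parts (b) and (c) follow from Theorem 3.2.3 and (1).

For (d), suppose that the linear map $B\mapsto\Pi(BA)$ had rank less than $k$ for every $A$. Taking $B$ within distance $\varepsilon$ of its kernel would give $\operatorname{vol}\{\|\Pi(BA)\|\le\varepsilon\}\gtrsim\varepsilon^{k-1}$ in the unit ball. This contradicts Theorem 3.2.3(1). So the map is onto $V$ for some $A$, and we can choose $B$ with $\Pi(BA)=\Pi(Y_0)$. The map $F$ is a submersion at this zero, which therefore has threshold $(k/2,1)$. Part (b) gives the reverse inequality. ∎

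For $r=1$ and rank-one features, the upper bound in (c) is always exact.

**Proposition 5.1.2.** *Let $r=1$ and $Y_0=0$, and let $g_lh_l^\top$, $1\le l\le k$, be a basis of $V$. Let $\nu$ be the largest size of an index set on which both the $g_l$ and the $h_l$ are linearly independent. Then $2\lambda=\theta_1(V)=\nu$.*

*Proof.* On such an index set, the generators $(g_l^\top B)(Ah_l)$ are products of disjoint pairs of linear coordinates. Dropping the other generators only increases the volume in (1), so (T2) gives $2\lambda\ge\nu$.

The matroid intersection theorem (Edmonds, 1970) gives a partition $[k]=I\sqcup I'$ with
$$\operatorname{rank}(g_l)_{l\in I}+\operatorname{rank}(h_l)_{l\in I'}=\nu.$$
Give weight $0$ to a basis of $\{g_l:l\in I\}^\perp$, and weight $1$ to vectors completing it to a basis of $\mathbb R^m$. Do the same for $\{h_l:l\in I'\}^\perp$ in $\mathbb R^d$. These weights are admissible with $z=0$. Hence $2\lambda\le\theta_1(V)\le\nu$. ∎

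For $V=\mathbb R^{m\times m}$, $r=1$ and $Y_0=0$, we get $2\lambda=m$. The weights $p_i=1$ show that $\theta_{1/2}(V)\le m/2$, so $2\lambda=2\theta_{r/2}(V)$. For $r\ge2m$, Proposition 3.1.2(3) and part (d) give $2\lambda=\theta_{r/2}(V)$. Both ends of Theorem 5.1.1(c) are thus attained.

### 5.2 The Saturated Regime

The pair $(k/2,1)$ is the RLCT of linearized full fine-tuning. We give two conditions under which LoRA has this RLCT. The first uses the norms $\alpha$ and $\beta$ of Proposition 3.1.2, which can be computed from the eigenvectors of the FB covariance.

**Corollary 5.2.1.** *For every true update,*
$$2\lambda\ge k\min\Bigl\{1,\frac r{\alpha+\beta}\Bigr\}.$$
*If $r\ge\alpha+\beta$, then $(\lambda,\mathfrak m)=(k/2,1)$.*

*Proof.* Apply Proposition 3.1.2(3) and Theorem 5.1.1 with $(a,b)=\frac r{\alpha+\beta}(\alpha,\beta)$. ∎

The condition cannot be weakened to $r\ge\alpha+\beta-1$, for any $m$ and $d$. For $V=\mathbb R^{m\times d}$ we have $\alpha+\beta=m+d$, and (2) gives multiplicity two when $r=m+d-1$ and $\rho=0$.

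The second condition applies to any network with analytic features that is observed at finitely many inputs.

**Corollary 5.2.2.** *Let $\Phi$ be real-analytic on a connected open input domain, and let $r\ge4$. In the parameter space of LoRA rank $r'=\lfloor r/4\rfloor$, put*
$$Z_\infty=\{(A,B):\langle\Phi(x),BA\rangle=0\text{ for all }x\}.$$
*Let $1\le N\le\operatorname{codim}Z_\infty$. For almost every $(x_1,\dots,x_N)$, the rank-$r$ model whose input distribution has support $\{x_1,\dots,x_N\}$ has RLCT $(N/2,1)$ for every true update.*

*Proof.* Let $Z_n$ be the zero set of the equations for $x_1,\dots,x_n$, in rank $r'$. The semialgebraic set $Z_n\setminus Z_\infty$ is a finite union of connected analytic manifolds. Choose a point on each. By analyticity, the equation of almost every $x_{n+1}$ is nonzero at all these points, so it lowers the dimension of each manifold. By induction, $\operatorname{codim}Z_N\ge N$ for almost all inputs.

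Let $V$ be the span of the $\Phi(x_n)$. Take bases and weights attaining $\theta_{2r'}(V)$, and let $0<t<1$. Require that $B$ has no component along the $u_i$ with $p_i>t/2$, and that $A$ has none along the $v_j$ with $q_j>t/2$. By admissibility, the equations $\langle\Phi_l,BA\rangle=0$ with $z_l<1-t$ then hold. The remaining equations are homogeneous and linear in $B$ for each fixed $A$. Therefore
$$N\le\operatorname{codim}Z_N\le r'\#\{i:p_i>t/2\}+r'\#\{j:q_j>t/2\}+\#\{l:z_l\ge1-t\}.$$
Integrating over $t$ gives
$$N\le\theta_{2r'}(V)\le\theta_{r/2}(V)\le\dim V\le N.$$
Now Theorem 5.1.1(d) applies. ∎

If the values of $\Phi$ span $\mathbb R^{m\times d}$, then $Z_\infty=\{BA=0\}$ has codimension $c(m,d,r',0)$ (Treisman, 2026, Theorem B). For $m=d=768$ and $r=8$, the corollary then covers all $N\le1535$.

## 6 The Exact RLCT for Generic Features

We now compute the threshold for all ranks and any number of inputs, assuming generic features. We allow $L\ge1$ adapted layers and $T\ge1$ tokens. Layer $l$ has sizes $m_l,d_l\ge2$, LoRA rank $r_l\ge1$, and a true update $Y_l$ of rank $\rho_l\le r_l$. Put $w=(A_l,B_l)_l$ and $S_l=B_lA_l-Y_l$. For an input distribution supported on $N\ge1$ points, the divergence is comparable to $\sum_if_i^2$, where
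$$f_i(w)=\sum_{l=1}^L\sum_{t=1}^Tg_{ilt}^\top S_lh_{ilt},\qquad1\le i\le N.$$
The model of [FMY] is the case $L=T=1$.

Let $(c_l/2,\mu_l)$ be the pair given by (2) for layer $l$, and set
$$c=\sum_lc_l,\qquad\mu=1+\sum_l(\mu_l-1).$$
Let $W_0$ be the set where all $S_l$ vanish, and let $X_0\in W_0$ be an equal-rank point in every layer. We call the case $L=T=r_1=1$, $\rho_1=0$ *exceptional*.

### 6.1 Errors Close to Rank One

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the block-diagonal matrix that contains each $S_l$ exactly $T$ times. By (2) and (T2), every ball $\Omega$ centered at $X_0$ satisfies
$$\operatorname{vol}\{w\in\Omega:\sigma_1\le\tau\}\asymp v(\tau):=\tau^c\log^{\mu-1}(1/\tau).\tag{6}$$
We first bound the probability that a random feature misses a given error.

**Lemma 6.1.1.** *If the feature vectors are independent standard Gaussians and $w\notin W_0$, then*
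$$\mathbb P(|f_i(w)|\le\varepsilon)\lesssim\frac\varepsilon{\sigma_1}\log\Bigl(2+\frac{\sigma_1}{\max\{\sigma_2,\varepsilon\}}\Bigr),$$
*with a constant independent of $w$.*

*Proof.* The characteristic function of $f_i(w)$ is $\prod_j(1+\sigma_j^2\xi^2)^{-1/2}$. Keep the first two factors in Lemma 2.1.1, and split the integral at $|\xi|=1/\sigma_1$ and $|\xi|=1/\sigma_2$. The two outer ranges contribute $O(1/\sigma_1)$. On the middle range the integrand is at most $1/(\sigma_1|\xi|)$, which gives the logarithm. ∎

The logarithm is large only if the error is close to rank one. Outside the exceptional case, such errors are rare at every scale.

**Lemma 6.1.2.** *Outside the exceptional case, there are a ball $U$ around $X_0$ and a number $0<\tau_0\le\frac12$ such that*
$$\operatorname{vol}\{w\in U:\sigma_1\le\tau,\ \sigma_2\le\delta\tau\}\lesssim\delta^{1/4}v(\tau)\qquad(0<\tau\le\tau_0,\ 0<\delta\le1).$$

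*Proof.* Call this set $E$. If $LT\ge2$, then at each point of $E$ some layer has $\|S_l\|_{\rm op}\le\delta\tau$. Apply (6) to each layer separately. Since $c_l\ge1$, replacing $\tau$ by $\delta\tau$ in one layer gains a factor $O(\delta^{1/2})$, which suffices.

Now let $L=T=1$, and drop the layer index. On $E$, all $2\times2$ minors of $S$ are at most $\delta\tau^2$ in absolute value. We use the following observation.

> $(*)$ If $\varphi(x,y)-\gamma xy$ is affine and $|\gamma|$ is bounded below, then $\{|\varphi|\le\delta\tau^2\}$ fills a fraction $O(\sqrt\delta)$ of any square of side $\tau$.

Indeed, $\partial_y\varphi=\gamma(x-x_0)$ for some $x_0$. Outside the strip $|x-x_0|\le\sqrt\delta\,\tau$, the variable $y$ is therefore confined to an interval of length $O(\sqrt\delta\,\tau)$.

*Case $\rho\ge1$.* After orthogonal changes of basis and a gauge transformation, we have $A_{11}B_{11}\ne0$ at $X_0$. Fix all entries except $x=B_{21}$ and $y=A_{12}$. The minor $S_{11}S_{22}-S_{12}S_{21}$ has the form in $(*)$ with $\gamma=S_{11}-A_{11}B_{11}$, which is bounded away from zero near $X_0$.

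Tile the $(x,y)$-plane by squares of side $\tau$. A square that meets $E$ lies in $\{\sigma_1\le C\tau\}$, and $E$ fills a fraction $O(\sqrt\delta)$ of it. Integrating over the other entries and using (6) gives $\operatorname{vol}E\lesssim\sqrt\delta\,v(\tau)$.

*Case $\rho=0$ and $r\ge2$.* Take $U$ to be the unit ball and put $\eta=\delta^{1/4}$. Fix $B$, with singular values $\beta_1\ge\dots\ge\beta_r$, padded by zeros. In singular bases of $B$, the nonzero entries of $S$ are among the $\beta_iA_{ij}$. On $E$, the matrix $A$ thus lies in the box $|A_{ij}|\le\min\{1,\tau/\beta_i\}$. Let $\psi(B)$ be the volume of this box. Since $\|BA\|\lesssim\tau$ on the box, (6) shows that the integral of $\psi$ over any fixed ball is $O(v(\tau))$.

For $A$ uniform in the box, the leading $2\times2$ minor of $S$ equals
$$\min\{\beta_1,\tau\}\min\{\beta_2,\tau\}\det\omega,$$
with $\omega$ uniform in $[-1,1]^{2\times2}$. If $\beta_2\ge\eta\tau$, then membership in $E$ forces $|\det\omega|\le\eta^2$. By $(*)$, this has probability $O(\eta)$. These $B$ therefore contribute $O(\eta\,v(\tau))$.

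It remains to integrate $\psi$ over the $B\ne0$ in the unit ball with $\beta_2<\eta\tau$. By symmetry we may assume that $B_{11}$ is an entry of largest absolute value. The Schur complement of $B_{11}$ then has entries $O(\beta_2)=O(\eta\tau)$.

Consider the map that keeps the first row and column of $B$ and divides this Schur complement by $\eta$. It is injective and has Jacobian $\eta^{-(m-1)(r-1)}\ge1/\eta$. It moves $B$, and hence each $\beta_i$, by $O(\tau)$, so it changes $\psi$ by a bounded factor. A change of variables shows that the remaining integral is also $O(\eta\,v(\tau))$. ∎

### 6.2 The Generic Threshold

**Theorem 6.2.1.** *Fix the true updates. For Lebesgue-almost every choice of the vectors $g_{ilt}$ and $h_{ilt}$, the global threshold $(\lambda,\mathfrak m)$ is attained at $X_0$, and*
$$\lambda=\tfrac12\min\{N,c\}.$$
*Outside the exceptional case,*
$$\mathfrak m=\begin{cases}1&\text{if }N<c,\\ \mu\text{ or }\mu+1&\text{if }N=c,\\ \mu&\text{if }N>c.\end{cases}$$
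*In the exceptional case, $\mathfrak m=N+1$ if $N\le c$, and $\mathfrak m=\mu$ if $N>c$.*

*Proof.* Write $f=(f_1,\dots,f_N)$.

*Upper bounds at $X_0$.* Since $\|f\|\lesssim\sigma_1$, (6) gives $\operatorname{rlct}_{X_0}\le(c/2,\mu)$.

Suppose $N\le c$. In each layer, after a gauge transformation, $X_0$ has the form $B=(B'\ \ 0)$, $A=\binom{A'}0$. Replace the zero block of $A$ by $tZ$, where $Z$ is chosen so that $A$ has rank $\min\{d,r\}$ for $t\ne0$. This gives points $w_t\in W_0$ that converge to $X_0$.

For $t\ne0$, the image of the differential of the product map does not depend on $t$. In layer $l$ it has dimension
$$\rho_ld_l+(m_l-\rho_l)\min\{d_l,r_l\}.$$
This is the value in (2) at the largest allowed $j$, so it is at least $c_l$. The possible features span the whole space of updates, so some $N$ of them are independent as functionals on the total image. Independence is a Zariski-open condition. Hence, for almost all features, $f$ is a submersion at every $w_t$ with $t\ne0$. By (T3), $\operatorname{rlct}_{X_0}\le(N/2,1)$. For $N>c$, this inequality follows from the first bound.

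*Averaging.* Take the feature vectors to be independent standard Gaussians. For a ball $\Omega$, let
$$M_\Omega(\varepsilon)=\operatorname{vol}\{w\in\Omega:\|f(w)\|\le\varepsilon\}.$$
By independence,
$$\mathbb EM_\Omega(\varepsilon)\le\int_\Omega\mathbb P(|f_1(w)|\le\varepsilon)^N\,dw.\tag{7}$$
Suppose the right side is $O(\varepsilon^a\log^{b-1}(1/\varepsilon))$. By Fatou's lemma, the ratio of $M_\Omega$ to this function almost surely has finite lower limit. By (1), the threshold on $\Omega$ is then almost surely at least $(a/2,b)$.

*Lower bounds at $X_0$.* Assume that the case is not exceptional. Shrink the ball $U$ of Lemma 6.1.2 so that $\sigma_1\le\tau_0/2$ on it. Cover $U$ by $\{\sigma_1\le\varepsilon\}$ and the shells $\{\tau/2<\sigma_1\le\tau\}$, where $\tau=2^j\varepsilon\le\tau_0$ and $j\ge1$. By Lemma 6.1.2, the integral of $\log^N(2+\sigma_1/\sigma_2)$ over such a shell is $O(v(\tau))$. Lemma 6.1.1 and (7) now give
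$$\mathbb EM_U(\varepsilon)\lesssim\sum_{\substack{j\ge0\\2^j\varepsilon\le\tau_0}}2^{-jN}v(2^j\varepsilon)\lesssim\begin{cases}\varepsilon^N&\text{if }N<c,\\ \varepsilon^c\log^\mu(1/\varepsilon)&\text{if }N=c,\\ v(\varepsilon)&\text{if }N>c.\end{cases}\tag{8}$$
Together with the upper bounds, this proves the stated values at $X_0$.

*Other true parameters.* The gauge orbit of any point of $W_0$ has $X_0$ in its closure. By (T3), the threshold at such a point is at least $\operatorname{rlct}_{X_0}$.

On a closed ball $\Omega$ disjoint from $W_0$, the function $\sigma_1$ is bounded below. Hence
$$\mathbb EM_\Omega(\varepsilon)\lesssim\varepsilon^N\int_\Omega\log^N(2+\sigma_1/\sigma_2)\,dw.$$
Outside the exceptional case, some $2\times2$ minor of the block-diagonal error matrix is a nonzero polynomial in $w$. Its absolute value is at most $\sigma_1\sigma_2$, so the integral is finite. Countably many such balls cover the complement of $W_0$ by their interiors. Almost surely, every zero outside $W_0$ therefore has threshold at least $(N/2,1)\ge\operatorname{rlct}_{X_0}$.

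*The exceptional case.* Here $c=\min\{m,d\}$ and $f_i=(g_i^\top B)(Ah_i)$. By homogeneity and (T3), the global threshold is attained at $X_0=0$.

If $N\le c$, the $2N$ linear factors are almost surely independent coordinates. Each product has threshold $(\frac12,2)$, so (T2) gives $(N/2,N+1)$.

If $N>c$, bound the logarithm of Lemma 6.1.1 by $O(j+1)$ on the $j$th shell. The $j$th term of the sum in (8) gains a factor $(j+1)^N$, and the sum is still $O(v(\varepsilon))$. ∎

Two consequences concern the picture in [FMY]. First, their Example 5.2.2 has a dominant singularity away from the true update. Theorem 6.2.1 shows that this happens only on a null set of features.

Second, the reduced-rank regression value appears well before their nondegeneracy condition can hold. Take one layer with $\rho=0$ and $r\le m\le d$. That condition makes $\Pi$ injective on the matrices supported on $r$ fixed rows, so it requires $N\ge rd$. By contrast, $c\le rm$.

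The last example shows that the multiplicity at $N=c$ is not a function of the dimensions alone.

**Example 6.2.2.** Let $L=T=1$, $m=d=3$, $r=2$, $Y_0=E_{11}$ and $N=7$. Then $c=7$ and $\mu=2$. Suppose the features are independent, and the lower right $2\times2$ blocks of $V^\perp$ form a plane $\mathcal P$ on which the determinant is a nondegenerate quadratic form.

Near $E_{11}$, use the first row, the first column and the Schur complement as coordinates. The affine plane $E_{11}+V^\perp$ is then a graph over a surface $\Sigma\subset\mathbb R^{2\times2}$ with tangent plane $\mathcal P$. In the slice coordinates of [FMY, Corollary 4.2.8], the first row and column are free, and the Schur complement is a product $ba$ of a column and a row of length two. Hence $s=5$ and $\chi=\varphi(ba)$, where $\varphi$ is a submersion to $\mathbb R^2$ that defines $\Sigma$.

If the determinant is definite on $\mathcal P$, then $\mathcal P$ contains no matrix of rank one. So $\|\chi\|\asymp\|ba\|$, and the threshold at $X_0$ is $(\frac72,2)$.

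If it is indefinite, pass to polar coordinates for $a$ and $b$, with radii $t_1,t_2$. Then $\chi=t_1t_2\,\zeta$ with $\zeta$ analytic. The plane $\mathcal P$ meets the rank-one cone transversally, so at $t_1=t_2=0$ the map $\zeta$ has a nondegenerate zero in the two angles. We can use $\zeta\in\mathbb R^2$ as coordinates there. The integral of $\|\chi\|^{-2z}$ then has a part comparable to
$$\int(t_1t_2)^{1-2z}\|\zeta\|^{-2z}\,dt_1\,dt_2\,d\zeta,$$
which has a triple pole at $z=1$. By Theorem 6.2.1, the threshold is $(\frac72,3)$ for almost all such features.

Both conditions are open, and both occur. The seven matrix units other than $E_{23}$ and $E_{32}$ give the indefinite case. For the definite case, take $E_{12},E_{13},E_{21},E_{31}$ and the matrices $\binom{-1}e\binom1e^{\top}$ for three pairwise nonparallel unit vectors $e\in\mathbb R^2$. Then $V^\perp$ is spanned by $I_3$ and $E_{23}-E_{32}$.

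## 7 Discussion

The residual singularities of LoRA are as varied as polynomial singularities in general. Nevertheless, the Fisher rank and one G-stable rank fix each local RLCT within a factor of three. The RLCT is known exactly when the LoRA rank is large relative to the active subspace, and for generic features at every rank.

All our results concern the linearized, realizable model, and they describe the limit of many observations from a fixed input distribution. Within this model, two questions remain open. We have not shown that the factor three in Theorem 4.1.2 is optimal; Section 5.1 shows only that it cannot be below two. We also do not know whether the formula of Theorem 6.2.1 holds for generic inputs to every analytic network with nondegenerate FB covariance. Corollary 5.2.2 proves it when the number of inputs is at most about $r\min\{m,d\}/4$.
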